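# TOPOLOGICAL UNIVERSALITY OF SHALLOW RELU FIBERS FOR NONCONSTANT TEACHERS ON RANDOM MULTIVARIATE INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A shallow rectified linear unit (ReLU) network can fit the labels of a narrower teacher in many ways. We study the set of all exact fits when neither the inputs nor the teacher is designed to be difficult. Fix a dimension $d\ge2$, draw $n$ independent inputs from a regular density such as a Gaussian, and label them without noise by any fixed nonconstant shallow teacher. A linear function is allowed. We prove that, with probability tending to one, the exact-fit fiber has $n^{\Theta(m)}$ path components at every width $m$ from a constant up to $(1-\delta)n$, even modulo neuron permutations. These components realize any prescribed finite connected complex through any prescribed homotopy degree, with the starting width depending on the prescription. In particular, every finitely presented group occurs as a fundamental group. The width from which the fiber stays connected is therefore $(1-o(1))n$, whereas for univariate inputs and a teacher of width $k$ it is at most $3k+2$. The proof converts arbitrary labels into small displacements of inputs, finds the resulting configurations inside thin slabs of the random sample, and chains them so that no neuron can be switched off.

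## 1 INTRODUCTION

Independently trained networks can often be joined by paths of low loss (Garipov et al., 2018), and extra width is the usual explanation. The exact version of this phenomenon concerns the evaluation map

$$E_X:\theta\longmapsto(f_\theta(x_1),\dots,f_\theta(x_n))$$

and its fiber $E_X^{-1}(y)$ over a label vector $y$. For one-hidden-layer ReLU networks, Anonymous (2026) constructs a finite graph that computes the path components of this fiber. In that work, affinely independent batches have connected fibers from width two onward, while a five-point example has eight components. This leaves open what happens on a large, typical batch, and how much width such a batch needs for connectivity.

The teacher–student model suggests a simple answer. One extra neuron connects the standard representations of a teacher (Şimşek et al., 2021), and a large sample might be expected to exclude all other solutions. The disconnected examples of Kuditipudi et al. (2019) and Nguyen (2021) use specially structured data.

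We show that the answer is simple in one input dimension and very different in every higher dimension. A large random sample contains, after affine stretching, approximate copies of every finite point configuration, each alone in a thin slab. A group of neurons can cancel outside such a slab and vanish at the samples inside it. It is then invisible in the labels, yet those samples confine it to a set of prescribed topology. The group can still shrink to zero. We prevent this by tying its amplitude to the affine part of the teacher through a chain of other slabs.

We prove three groups of results.

1. Compact solution sets that persist under small changes of arbitrary labels can be reproduced, up to homotopy, by *relays*, whose labels vanish except at two ports (Theorem 4). Relays realize every closed connected smooth hypersurface, and some use nearly one neuron per sample.
2. For fixed $d\ge2$, a regular input density, and a fixed nonconstant teacher without noise, the fiber has $n^{\Theta(m)}$ components modulo permutations, with high probability and at all widths $m_0\le m\le(1-\delta)n$. For a constant $m_0$ depending on the prescription, the components include any prescribed finite homotopy type through any fixed degree (Theorem 8 and Corollary 9).
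3. In the same model, the connectivity threshold is $(1-o(1))n$ (Corollary 10). For $d=1$ it is bounded independently of $n$ (Proposition 11).

**Implications.** Connectivity guarantees that use one neuron per sample are asymptotically sharp even for a linear target on Gaussian points in the plane. Collecting more data also fails to simplify the fiber. At any fixed width exceeding the teacher's by at least 410, the number of components tends to infinity with $n$.

## 2 BACKGROUND

### 2.1 Exact-fit fibers in the teacher model

Let $\mathrm{Aff}$ be the space of affine functions on $\mathbb R^d$. A network of width $m$ is

$$f_\theta(x)=\beta_0+\sum_{j=1}^m\alpha_j\,\mathrm{ReLU}(u_j(x)),\qquad u_j\in\mathrm{Aff}.\tag{1}$$

Write $\mathcal F_y^m=E_X^{-1}(y)$. This set is semialgebraic, so its connected components and path components agree. Two components are *equivalent* if a neuron permutation maps one onto the other.

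**Proposition 1 (Baseline bounds).** *For $n\ge2$ distinct inputs and any $y$, the fiber $\mathcal F_y^m$ has at most $(4n^d)^m$ components. It is nonempty and connected for $m\ge n$.*

The first statement follows from Anonymous (2026, Theorem 6). The second adapts the exchange argument of Nguyen (2021). Appendix A gives the details.

Call a probability density $\rho$ *regular* if it is continuous and positive on an open convex set $\Omega$, vanishes elsewhere, and satisfies $\rho(x)\le C(1+|x|)^{-d-1}$. Nondegenerate Gaussians and uniform densities on convex bodies are examples. Write $\mu$ for the corresponding measure.

In the *teacher model*, the $x_i$ are independent with a regular density and $y_i=f^*(x_i)$. Here $f^*$ is a network of width $k$ that is nonconstant on $\Omega$. We hold $d,\rho,f^*$ fixed, and *with high probability* means with probability tending to one as $n\to\infty$.

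Using $\mathrm{ReLU}(v)=v+\mathrm{ReLU}(-v)$ and merging neurons, write the teacher on $\Omega$ as

$$f^*=a+\sum_{j=1}^{k'}\varepsilon_j^*\,\mathrm{ReLU}(v_j^*),\qquad a\in\mathrm{Aff},\quad\varepsilon_j^*=\pm1,\quad k'\le k,\tag{2}$$

where the hyperplanes $v_j^*=0$ are distinct and meet $\Omega$. We may assume $\nabla a\ne0$. Otherwise $k'\ge1$, and reversing one neuron makes $\nabla a$ nonzero.

### 2.2 Related work

**Width and connectivity.** Nguyen (2021) proves connectivity of sublevel sets at width $n+1$ for a class of monotone activations, and disconnection at width $n$ for linearly independent vector labels. Kim et al. (2025) describe width transitions for regularized optimal sets. Şimşek et al. (2021) connect the networks obtained from a teacher by duplicating neurons and adding cancelling ones. For certain smooth activations and infinite data, these are all the zero-loss networks. Karhadkar et al. (2024) show that mild overparameterization makes most activation patterns free of bad local minima.

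**Constructed landscapes.** For each student width, Kuditipudi et al. (2019) build a dataset with a two-neuron teacher and disconnected global minima. Sharifnassab et al. (2020) build poor local minima using $m+2d-2$ samples. Their economy of one sample per neuron plus $O(d)$ further samples also underlies our Proposition 3(b). Huang et al. (2026) obtain $2^{m-1}$ components of local minima for a designed population problem.

**Universality and packing.** Encoding arithmetic by collinearity is a classical ingredient of universality theorems (Mnëv, 1988). Bertschinger et al. (2023) encode equations in planar ReLU training data using crossing strips. Thin slabs are a standard memorization device (Baum, 1988; Bubeck et al., 2020). Our packing uses the coloring theorem of Pippenger & Spencer (1989), and our connections follow the reservoir idea of Rödl et al. (2006).

**Relation to prior work.** Earlier constructions choose the data to produce a landscape. Here the teacher is given and the inputs are random, and one sample works simultaneously at all widths in a range starting at a constant. We determine the logarithmic order of the number of components and prescribe their topology.

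## 3 RELAYS AND TRAPPED COMPONENTS

We first build small systems with freely chosen labels. We then remove the labels and assemble the resulting pieces into a fiber component. Throughout this section $d\ge2$.

### 3.1 Trapped solution sets

Write points as $(z,s)\in\mathbb R^{d-1}\times\mathbb R$ and call $s$ the vertical coordinate. For fixed signs $\varepsilon\in\{\pm1\}^W$ and $v\in\mathrm{Aff}^W$, put

$$g_v=\sum_{j=1}^W\varepsilon_j\,\mathrm{ReLU}(v_j),\qquad\ell_v=\sum_{j=1}^W\varepsilon_jv_j.$$

These are the absorbed variables $v_j=|\alpha_j|u_j$ of Eq. (1). A *window* is a bounded open set $O\subset\mathrm{Aff}^W$ such that every $v_j$ has positive vertical slope on $\overline O$. For $v\in\overline O$, the function $g_v$ is zero sufficiently far below any point and equals $\ell_v$ sufficiently far above it.

A system of equations *traps* a space $Z$ in $O$ if its solution set in $\overline O$ lies in $O$ and is homotopy equivalent to $Z$. For a finite point set $Q$, consider

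$$\Phi_Q(v):=\big(\ell_v,(g_v(q))_{q\in Q}\big)=b.\tag{3}$$

**Proposition 2 (Stability).** *Suppose Eq. (3) traps $Z$ in $O$ for all $b$ in a nonempty open set. Then some $b$ in this set has the following property: $\Phi_{Q'}(v)=b'$ traps $Z$ in $O$ for all $(Q',b')$ near $(Q,b)$.*

The proof chooses $b$ outside all proper image closures of activation faces. These extend the wall-image closures of Anonymous (2026) to every codimension.

**Proposition 3 (Three trapped spaces).** *Each of the following is trapped by a system of the form (3), for a nonempty open set of right-hand sides:*

*(a) a point, using one neuron and no points;*

*(b) for even $M\ge6$, the product of spheres $\mathbb S^{M-3}\times(\mathbb S^{M/2-2})^{2d-2}$, using $M$ neurons and $M+3d-2$ points on which $z_1$ takes two values;*

*(c) any closed connected smooth hypersurface in a Euclidean space of any dimension.*

Here closed means compact and without boundary. The proofs are in Appendices B.1 and B.2.

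### 3.2 Trading labels for positions

A *relay* of type $Z$, width $W$, and size $K$ consists of points $p_1,\dots,p_K$, signs, and a window in $\mathrm{Aff}^W$. We require that, for every configuration $p'$ in a neighborhood of $p$, the system

$$\ell_v=0,\qquad g_v(p_1')=1,\qquad g_v(p_i')=0\quad(1<i<K)\tag{4}$$

traps $Z$, and that $g_v(p_K')$ takes a single nonzero value on the trapped set. This value is the *gain*. The points $p_1$ and $p_K$ are the *input port* and *output port*.

Two variants start and end a chain. A *source* has $\varepsilon_1=-1$ and replaces $g_v(p_1')=1$ by the equations $g_v(p_1')=0$ and $\nabla v_1=\nabla s$. A *sink* adds the equation $g_v(p_K')=0$ and has no gain requirement.

**Theorem 4 (Removing the labels).** *Suppose a system (3) with $W_0$ neurons traps $Z$ for a nonempty open set of right-hand sides. Let $z_1$ take at most $r$ values on $Q$, where $r\ge2$. Then there are a relay, a source, and a sink of type $Z$ and width $W_0+r+7$. The relay has size*

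$$K=|Q|+(d+1)(r+7)+1.$$

*In the relay and the sink, the points have distinct $z_1$ coordinates, with the minimum at $p_1$ and the maximum at $p_K$.*

The proof, in Appendix B.3, builds a network that is determined up to scale by its zero set. Placing a point slightly off this zero set gives the remaining neurons any desired effective label there.

Proposition 3(a) now gives *basic* relays of point type and every width $W\ge10$, with $K\le(d+1)W$. Proposition 3(b) gives *dense* relays with $W=M+9$ and $K=M+12d+8$.

### 3.3 From relays to fiber components

A *slab of thickness $w$* around a hyperplane $H$ is the set $\{x:\operatorname{dist}(x,H)\le w(1+|x|)\}$.

A *copy* of a relay, source, or sink consists of an affine bijection $G$ and samples $G(p_i')$, with $p'$ in the defining neighborhood. Its neurons are $v_j\circ G^{-1}$. Its hyperplane $H$ is the image of a horizontal hyperplane, with upper side $H^+$. We equip it with a slab around $H$ that contains its points. Outside this slab, all neurons in the closed window must be positive on $H^+$ and negative on the other side.

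The copy is *isolated* if its slab contains no other sample. A source copy is *aligned* if $s\circ G^{-1}$ is a positive multiple of $a$ plus a constant.

For a family $\mathcal H$ of oriented hyperplanes, a *step function* is an expression

$$F=\ell_0+\sum_{H\in\mathcal H}\mathbf 1_{H^+}\ell_H,\qquad\ell_0,\ell_H\in\mathrm{Aff}.\tag{5}$$

A set of samples *anchors* $\mathcal H$ if $F$ can vanish on that set only when all its coefficients vanish.

A *chain* is a sequence of isolated copies with three properties:

- It consists of an aligned source, then relays, then a sink.
- The output port of each copy but the last is the input port of the next, and no other points are shared.
- Samples outside all its slabs anchor the family formed by its hyperplanes and those of Eq. (2).

**Proposition 5 (A chain traps a component).** *Suppose no sample lies on a hyperplane of Eq. (2). Let a chain have types $Z_0,\dots,Z_J$ and total width $m-k'$. Then $\mathcal F_y^m$ has a component homotopy equivalent to $Z_0\times\dots\times Z_J$. No output weight vanishes on this component.*

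The anchors force each copy to cancel outside its slab. The source must supply the affine term $a$, which fixes its amplitude, and each port passes a nonzero amplitude onward. Appendix B.4 gives the proof.

## 4 EXACT-FIT FIBERS ON RANDOM INPUTS

### 4.1 Packing and linking relays

Let $d\ge2$ and fix a small $\eta>0$. Choose a compact convex set $\Omega_0\subset\Omega$ with $\mu(\Omega_0)\ge1-\eta$ whose interior meets all hyperplanes of Eq. (2). Choose $\kappa>0$ so that the closed $3\kappa$-neighborhood $\Omega_1$ of $\Omega_0$ lies in $\Omega$, and so that $\Omega_0$ contains three balls at mutual distances greater than $2\kappa$. Call the first $\lceil\eta n\rceil$ samples the *reserve* and the others the *bulk*.

**Proposition 6 (Packing).** *There is $K_0$ such that the following holds with high probability for each fixed relay from Theorem 4 of size $K\ge K_0$. The bulk points in $\Omega_0$ contain at least $(1-5\eta)n/K$ disjoint isolated copies. The step functions on their hyperplanes that vanish on the reserve form a coefficient space of dimension at most $\eta n/K$.*

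A *link* from a sample $x$ to a sample $x'$ is a pair of isolated copies, the first a relay and the second a relay or sink. The first has input port $x$ and the second has output port $x'$. Their other ports coincide, and they share no further point. All their points except possibly $x,x'$ belong to the reserve.

**Proposition 7 (Linking).** *Fix the two members of a link from Theorem 4. There is $c_0>0$ with the following property. Condition on two samples being $x,x'\in\Omega_0$ with $|x-x'|\ge\kappa$. With probability $1-O(\log n/n)$, uniformly in $x,x'$, there is a family of at least $c_0n$ links from $x$ to $x'$. Each has $4(d+1)$ designated reserve points, called witnesses, such that:*

1. *No witness lies in a slab of the family, and each sample other than $x,x'$ is a point or witness of at most four links.*
2. *A step function on the hyperplanes of the family that vanishes at the witnesses of a link has zero coefficients at both hyperplanes of that link.*

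Packing supplies most of the width, and links join the packed copies while preserving anchoring. The proofs are in Appendices C.1 and C.2.

### 4.2 Universality and the connectivity threshold

**Theorem 8 (Components at every width).** *Consider the teacher model with $d\ge2$. Let $Z$ be a point or a closed connected smooth hypersurface in a Euclidean space. There is $m_0=m_0(k,d,Z)$ such that, for every $\delta\in(0,1)$ and $q\ge1$, some $c>0$ has the following property.*

*With high probability, for every integer $m$ with*

$$m_0\le m\le(1-\delta)n,$$

*the fiber $\mathcal F_y^m$ has at least $n^{cm}$ pairwise inequivalent components homotopy equivalent to $Z\times\Pi$. Here $\Pi$ is a possibly empty product of spheres of dimensions greater than $q$. For $m\le(1-\delta)n/(d+1)$, the factor $\Pi$ can be omitted. When $Z$ is a point, one may take $m_0=k+410$.*

With Proposition 1, this gives $\log|\pi_0(\mathcal F_y^m)|=\Theta(m\log n)$ throughout the range, with or without the permutation quotient. The teacher must be nonconstant, because constant-target fibers are contractible (Anonymous, 2026, Corollary 7).

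**Corollary 9 (Topological universality).** *In the teacher model with $d\ge2$, fix a finite connected simplicial complex $\mathcal K$, an integer $q\ge1$, and $\delta\in(0,1)$. There is $m_0$ such that, with high probability, every fiber with $m_0\le m\le(1-\delta)n$ has a component admitting a map to $\mathcal K$ that induces isomorphisms on $\pi_1,\dots,\pi_q$. In particular, any prescribed finitely presented group is the fundamental group of a component.*

Let $m_{\rm conn}(X,y)$ be the least width from which all fibers $\mathcal F_y^m$ are nonempty and connected.

**Corollary 10 (Sharp connectivity threshold).** *In the teacher model with $d\ge2$, the ratio $m_{\rm conn}(X,y)/n$ tends to one in probability.*

Appendix C.3 proves the theorem and both corollaries.

### 4.3 Univariate inputs

**Proposition 11 (Bounded threshold on the line).** *Let $d=1$, and let $n\ge2$ distinct inputs be labeled by a network of width $k$. Then $\mathcal F_y^m$ is connected for every $m\ge3k+2$.*

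Thus the assumption $d\ge2$ cannot be dropped. The proof is in Appendix A.

## 5 CONCLUSION

On random inputs of any fixed dimension at least two, a nonconstant shallow teacher has exact-fit components with arbitrary finite topology through any fixed degree. They appear at bounded width and persist until the width is almost the sample size. The results are asymptotic in $n$ and assume noiseless labels. They do not show that training reaches these components, and they leave open the first few widths above $k$ and the lower-order term of the connectivity threshold.

## A BASELINE BOUNDS AND UNIVARIATE INPUTS

*Proof of Proposition 1.* Theorem 6 of Anonymous (2026) covers the fiber by at most $(2r)^m$ path-connected sets, where $r$ is the number of strict activation patterns. Cover (1965) gives $r\le2\sum_{j\le d}\binom{n-1}{j}\le2n^d$.

Choose a linear form $L$ that is injective on $X$, and order the inputs by it. The hidden functions $u_i^*=L-L(x_i)$, $i<n$, give features forming a basis of $\mathbb R^n$ modulo constants. Let $m\ge n$, and suppose the first $i-1$ neurons already use these functions.

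The $m$ current features have a dependence modulo constants, which must involve some neuron $j\ge i$. Use it to drive $\alpha_j$ to zero at fixed output. If $j\ne i$, move $u_j$ to $u_i$ and transfer the weight of neuron $i$ to neuron $j$. Now move $u_i$ to $u_i^*$.

After $n-1$ steps, transfer all output weight linearly to the basis neurons and shrink the other hidden functions to zero. The endpoint depends only on $y$. □

*Proof of Proposition 11.* Sort the inputs and start at any point of the fiber. Adjusting $\beta_0$, remove neurons that are constant on $X$ and move exterior kinks to the nearest endpoint.

On $X$, each remaining neuron is its sign times a nonnegative combination of two features $\mathrm{ReLU}(\pm(x-x_i))$ with adjacent knots and the same orientation. Every such combination is again one neuron, depending continuously on the coefficients. The coefficients that fit $y$ form a convex set. Move within it to a point of minimal support. The $p$ features still used are linearly independent modulo constants.

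Let $I$ be the set of interior knots where the linear interpolant of $y$ changes slope, so $|I|\le2k$. Let $I'$ be the set of interior knots used. Independence gives $p\le|I'|+1$. Each knot in $I'\setminus I$ must be used at least twice, so $p\ge|I'|+|I'\setminus I|$. Hence $|I'\setminus I|\le1$ and $p\le2k+2$.

At least $k$ neurons are now zero. Set their output weights to zero, give them the teacher's hidden functions, and interpolate the output weights and bias to the teacher. Any two placements of the teacher among the $m$ neurons are connected by transfers through a spare neuron. □

## B PROOFS FOR RELAYS AND TRAPPED COMPONENTS

### B.1 Stability

*Proof of Proposition 2.* The hyperplanes $v_j(q)=0$ divide $\mathrm{Aff}^W$ into finitely many faces. On each face, $\Phi_Q$ agrees with a linear map on the span of that face. Choose $b$ outside the images of those maps that are not surjective, and let $Z_b$ be the compact trapped set.

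For $v\in Z_b$, choose a right inverse $R_v$ with values in the span of its face. Call an activation pattern *compatible* with $v$ if it agrees with the sign of every nonzero $v_j(q)$. The linear map $J$ defined by any compatible pattern satisfies $JR_v=I$.

Choose a ball about $v$ such that the nonzero preactivations keep their signs on the closed ball of twice the radius. Cover $Z_b$ by finitely many such balls. Averaging the right inverses by a subordinate partition of unity gives a bounded continuous matrix field $R$ near $Z_b$.

There is $\epsilon_0>0$ such that, for $|u|\le\epsilon_0$ and $Q'$ near $Q$, every pattern of $v+R(v)u$ on $Q'$ is compatible with the centers of all covering balls containing $v$. Each linear piece of $u\mapsto\Phi_{Q'}(v+R(v)u)$ therefore has derivative $I+O(|Q'-Q|)$. Consequently,

$$u\longmapsto u-\Phi_{Q'}(v+R(v)u)+b'$$

is a $1/2$-contraction of the $\epsilon_0$-ball whenever $|\Phi_{Q'}(v)-b'|\le\epsilon_0/2$. Its fixed point $u(v)$ is continuous and has norm at most $2|\Phi_{Q'}(v)-b'|$.

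By compactness, the perturbed solution set $Z'$ in $\overline O$ lies in any given neighborhood of $Z_b$ once $(Q',b')$ is close enough. Thus $v\mapsto v+R(v)u(v)$ retracts a fixed small neighborhood of $Z_b$ onto $Z'\subset O$. The unperturbed data likewise give a retraction onto $Z_b$.

The resulting maps $Z_b\to Z'$ and $Z'\to Z_b$ move points arbitrarily little. Applying the retractions to straight segments shows that both compositions are homotopic to the identity. □

### B.2 The three systems

*Proof of Proposition 3(a).* For one neuron, $\ell_v$ determines $v$. □

*Proof of Proposition 3(b).* Let $L_1,\dots,L_d$ be the vertical lines over $0,e_1,\dots,e_{d-1}$, and put $\varepsilon_j=(-1)^j$. Use the following coordinates for $v_j$: its vertical slope $a_j$, its value $t_j$ at height $j$ on $L_1$, and its value $t_{j,i}$ at height $-2\varepsilon_j$ on $L_i$ for $i\ge2$. Take the window

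$$|a_j-1|<\tfrac12,\qquad|t_j|<\tfrac14,\qquad|t_{j,i}|<\tfrac14.$$

Each kink is within $1/2$ of the indicated height. Let $Q$ consist of heights $1,\dots,M$ on $L_1$, heights $-2,0,2$ on every other line, and height $1$ on $L_2$. Write $t^\pm=\mathrm{ReLU}(\pm t)$.

The labels on $L_1$, together with the restriction of $\ell_v$, are linearly equivalent to the second differences of $g_v$ at heights $0,\dots,M+1$. With $t_0=t_{M+1}=0$, these are

$$\Delta_0=-t_1^+,\qquad\Delta_{M+1}=t_M^-,\qquad\varepsilon_j\Delta_j=a_j-|t_j|-t_{j+1}^+-t_{j-1}^-\quad(1\le j\le M).\tag{6}$$

Heights $0$ and $1$ on $L_2$ determine $\sum_{j\text{ even}}a_j$. The remaining data are then equivalent to the sums $\sum_jt_{j,i}^+$ and $\sum_jt_{j,i}^-$, taken over each parity separately for each $i\ge2$. This is an invertible linear change of the $M+4d-1$ right-hand sides.

Prescribe small positive values for these sums and for $t_1^+,t_M^-$. Prescribe $\varepsilon_j\Delta_j$ near one. Summing Eq. (6) over even $j\in\{2,\dots,M\}$ gives

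$$\sum_{j\text{ even}}(a_j-\Delta_j)=\sum_{j=1}^M|t_j|-t_1^+.$$

The last right-hand side therefore prescribes $\sum_{1<j<M}|t_j|$, which we also take small and positive. All these conditions are open.

The interior $t_j$ range over $\mathbb S^{M-3}$, and Eq. (6) determines the $a_j$. For each $i\ge2$ and each parity, rescaling positive and negative parts identifies the possible $t_{j,i}$ with

$$\Big\{t\in\mathbb R^{M/2}:\sum_jt_j=0,\ \sum_j|t_j|=2\Big\}\cong\mathbb S^{M/2-2}.$$

The whole product lies inside the window. □

*Proof of Proposition 3(c).* We express the hypersurface by one ReLU equation, then impose that equation at a single point.

**One equation.** Rescale $Z$ into the open unit ball of $\mathbb R^N$. It separates $\mathbb R^N$, so it is the regular zero set of a smooth function $\Psi_0$. Any function sufficiently close to $\Psi_0$ in $W^{1,\infty}$ on the ball has a zero set that is a continuous normal graph over $Z$.

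Polynomials are dense in $C^1$, and every polynomial is a sum of univariate polynomials in linear forms. Interpolating each summand on a fine mesh gives such an approximation of the form

$$\Psi(u)=b_0+\sum_{l=1}^R\varepsilon_l\,\mathrm{ReLU}(L_l(u)+b_l),\qquad L_l\text{ linear}.$$

Small changes of the $b_l$ preserve the order of the knots in each summand, and keep the $W^{1,\infty}$ error small. The zero set in the closed ball thus remains homeomorphic to $Z$ and avoids the boundary.

**Linear forms by collinearity.** Consider unknowns $U_c$ indexed by finitely many real positions $c$. Allow equations $U_c=0$ and equations stating that three points $(c,U_c)$ are collinear. Start with free unknowns $u_1,\dots,u_N$ at distinct positions.

Given $U_c$ and $\lambda\ne0,1$, add positions $c',c''$ with $c'-c''=\lambda(c-c'')$. Imposing $U_{c''}=0$ and collinearity gives $U_{c'}=\lambda U_c$. Both positions are new for all but finitely many $c'$. To add two unknowns, place their doubles at generic positions and read the sum at the midpoint.

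We obtain a system, with $J$ collinearity equations, whose solutions are parameterized by $u$. Each partial sum $\sum_{i\le l}\varepsilon_iL_i(u)$ is one of its unknowns $U_{c_l}$.

**A grid of neurons.** Let $\xi,\zeta$ be two linear coordinates on $\mathbb R^d$, chosen so that $e_\xi+e_\zeta$ is the upward vertical direction. Take three groups of neurons:

- Neurons $\xi-\tau$, whose thresholds enclose each position $c$ in its own column. There are also an unbounded left column and right column.
- Neurons $\zeta-j$ for $1\le j\le J+1$.
- Neurons $\zeta-J-2-\lambda_l(\xi-\xi_o)$ with signs $\varepsilon_l$, where $0<\lambda_1<\dots<\lambda_R<1$ and $\xi_o$ lies in the left column.

Give the first two groups positive signs. All vertical slopes are positive. The third group vanishes at $o=(\xi_o,J+2,0,\dots,0)$. On $\xi>\xi_o$, the last two groups form noncrossing rows $0,\dots,J+R+1$.

At a point inside column $c$ and row $j$, a small change of the neurons changes the output by $A_c+B_j$. These affine functions are partial sums of signed changes. They vanish for the left column and for row $0$, respectively. Fixing $\ell_v$ determines the function of the right column, and all other $A_c,B_j$ are free coordinates.

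Fix the output at the following points, all with $\xi>\xi_o$:

1. In each column $c$, take $d$ affinely independent points of $\zeta=0$. They force $A_c=U_c\zeta$ for a scalar $U_c$. One more point in row $0$ imposes $U_c=0$ where required.
2. Take $d+1$ affinely independent points in the left column of row $J+1$. They force $B_{J+1}=0$.
3. In every other row $j\ge1$, choose a line in the $(\xi,\zeta)$-plane running along the row. It has constant $\zeta$ if $j\le J$ and passes through $o$ otherwise. Take $d-1$ points in the left column of this row that span $\mathbb R^d$ affinely together with the line. Then $B_j$ is determined by its restriction to the line, which remains arbitrary.
4. For $j\le J$, take the three points of the line over the positions in the $j$th collinearity equation. They impose that equation and determine $B_j$.
5. For $j=J+1+l$, take the point $(c_l,\zeta_l)$ of the line and a point of it over $\xi_l$ in the left column. They determine $B_j$, with
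$$B_j(o)=\frac{\zeta_l(\xi_l-\xi_o)}{c_l-\xi_l}\,U_{c_l}.$$
Choose the $\xi_l$ so that all these coefficients equal one small $\nu>0$.

The permitted changes are now parameterized by $u$. The $l$th neuron of the third group changes at $o$ by $\nu L_l(u)$. The first two groups contribute a constant there.

Discard redundant points, and complete $u$ to linear coordinates $(u,e)$, where $e$ lists the remaining constraints, including $\ell_v$. Add $\nu\sigma b_l$ to the $l$th neuron of the third group, and center the window $|u|,|e|<\sigma$ at this network. For small $\sigma$, only that group's activations at $o$ can change.

Finally add $o$ to $Q$ and choose its label so that, at $e=0$, its equation reads $\Psi(u/\sigma)=0$. Nearby right-hand sides fix a small $e$ and perturb only the constants $b_l$. They all trap $Z$. □

### B.3 Removing the labels

*Proof of Theorem 4.* Rename the coordinates $z_1,s$ of the given system as $\xi,\zeta$. Choose $c_1<\dots<c_r$ including all values of $\xi$ on $Q$. By Proposition 2, fix a stable right-hand side $(\ell^0,(h_q)_{q\in Q})$.

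**The frame.** Choose knots

$$\tau_0<\tau_1<c_1<\tau_2<\dots<c_r<\tau_{r+1}<\tau_{r+2}.$$

Let $\phi$ be the continuous piecewise affine function with these knots that vanishes outside $(\tau_0,\tau_{r+2})$ and at every $c_i$, and has $\phi(\tau_1)=1$. Its successive slopes on the support alternate in sign. Let $\psi$ vanish outside $(1,4)$ and interpolate $0,\Lambda,-\Lambda,0$ at $1,2,3,4$, where $\Lambda>\max|\phi|$. Then

$$f^0=\phi(\xi)-\psi(\zeta)$$

is a network of $r+7$ *frame neurons* whose signed affine sum is zero.

Let $\mathcal V$ consist of the step functions with $\ell_0=0$ and $\sum_H\ell_H=0$ on the frame hyperplanes and the additional hyperplane $\zeta=0$. It contains $f^0$ and has dimension $(d+1)(r+7)$. These hyperplanes form columns $0,\dots,r+3$ and rows $0,\dots,5$. Let $\Sigma$ be the zero set of $f^0$ inside those open cells where $f^0$ is nonconstant.

**Only multiples of $f^0$ vanish on $\Sigma$.** An element $F\in\mathcal V$ equals $A_i+B_j$ on cell $(i,j)$, with $A_0=B_0=0$ and $A_{r+3}+B_5=0$. Suppose it vanishes on $\Sigma$. On every cell meeting $\Sigma$, it is then a scalar multiple of $f^0$. Write $\phi_i,\psi_j$ for the affine pieces.

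Using cell $(0,3)$, subtract a multiple of $f^0$ to arrange $B_3=0$. For $2\le i\le r+1$, cells $(i,0)$ and $(i,3)$ show that $A_i$ is a multiple of both $\phi_i$ and $\phi_i-\psi_3$. Hence $A_i=0$.

Every row meets $\Sigma$ in columns $2$ and $3$, along distinct hyperplanes. Hence every $B_j$ is zero. Columns $1$ and $r+2$ meet $\Sigma$ in row $3$ and in one of rows $2,4$, again along distinct hyperplanes. Hence $A_1=A_{r+2}=0$. Finally $A_{r+3}=-B_5=0$, which proves the claim.

**Choosing the points.** Take $P_0\subset\Sigma$ of size $\dim\mathcal V-1$ whose evaluations have common kernel $\mathbb Rf^0$. Choose an input port with $\phi(\xi)>0$ and $\zeta$ large. Choose an output port with $\psi(\zeta)\ne0$ and $\xi$ large. Place both in open cells, and scale $f^0$ to equal one at the input port. Evaluation on $P_0$ and the input port is an isomorphism on $\mathcal V$.

Compress the given system by $\zeta\mapsto\vartheta\zeta$, and multiply its neurons and right-hand side by $\vartheta$. Keep the same notation. As $\vartheta\to0$, its neurons approach positive multiples of $\zeta$, uniformly on its closed window $\overline O$.

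Fix $\vartheta$ so that these neurons have the sign of $\zeta$ at $P_0$ and both ports, increase along $e_\xi+e_\zeta$, and have $Q\subset\{|\zeta|<1\}$. The relay's coordinates will be $z_1=\xi-\zeta$ and $s=\zeta$. All vertical slopes are then positive, and the ports are extreme in $z_1$ if they were chosen far enough away.

**Displacing the points.** Combine the frame with the neurons $\epsilon v$, $v\in O$, for small $\epsilon>0$. Let the frame range over a small neighborhood on whose closure its activations at all chosen points are constant.

Change one $\xi$-neuron of the frame so that its signed affine sum becomes $-\epsilon\ell^0$, and call the new frame function $f^\epsilon$. Then

$$F^\epsilon=f^\epsilon+\epsilon\mathbf 1_{\{\zeta>0\}}\ell^0\in\mathcal V.$$

The gradient of $f^0$ is nonzero at $P_0$, at the input port, and at $Q$. Moving these points by $O(\epsilon)$, we can therefore arrange that $F^\epsilon=0$ on $P_0$, that $F^\epsilon=1$ at the input port, and that $f^\epsilon(q')=-\epsilon h_q$ at each displaced point $q'$ of $Q$.

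Consider Eq. (4) on this configuration. At $P_0$ and the ports, the combined network agrees with an element of $\mathcal V$, which the equations force to be $F^\epsilon$. This determines the frame, gives $\ell_v=\ell^0$, and fixes a nonzero value at the output port. The remaining equations are exactly $g_v(q')=h_q$. For small $\epsilon$, they trap $Z$ by Proposition 2.

Now fix $\epsilon$. Further small displacements change the determined element of $\mathcal V$ continuously. They therefore change the inner system only slightly, and it still traps $Z$. We have a relay of the stated size. A generic small displacement makes all $z_1$ coordinates distinct.

**Source and sink.** For a source, take as first neuron the frame neuron at $\zeta=1$, whose sign is negative, and scale $f^0$ so that this neuron is $\zeta-1$. The $d$ components of its gradient are independent functionals on $\mathcal V$ and do not all vanish at $f^0$. Complete them to a basis of $\mathcal V^*$ by evaluations on $\Sigma$. Use this basis in place of $P_0$ and the input port.

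For a sink, take the output port at $\zeta=5/2$ with $\xi$ large. This point belongs to $\Sigma$, and its evaluation is nonzero on $\mathcal V$. It can therefore replace one point of $P_0$. In both cases the rest of the proof is unchanged. □

### B.4 Assembling a chain

*Proof of Proposition 5.* Scale the source window by $t_0>0$ so that its gradient equation becomes $\nabla v_1=\nabla a$ in input space. Alignment makes this possible. If $\lambda_i$ is the gain of copy $i$, define $t_{i+1}=-\lambda_it_i\ne0$. Multiply the window of copy $i$ by $|t_i|$ and its signs by $\operatorname{sgn}t_i$.

Add the $k'$ neurons of Eq. (2), each in a small neighborhood on whose closure its activations on $X$ are strict and constant. Finally, reverse the first source neuron, using

$$-\mathrm{ReLU}(-v_1)=-\mathrm{ReLU}(v_1)+v_1.$$

Let $\mathcal O$ be the resulting product of open sets of absorbed variables, with $\beta_0$ unrestricted.

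Write $g_i,\ell_i$ for the function and signed affine sum of copy $i$, and $\hat v_j$ for the variable teacher neurons. On $\overline{\mathcal O}$, the residual at the samples is

$$(\beta_0+v_1-a)+\sum_{j\le k'}\mathbf 1_{\{v_j^*>0\}}\varepsilon_j^*(\hat v_j-v_j^*)+\sum_ig_i.$$

Outside the slab of copy $i$, we have $g_i=\mathbf 1_{H_i^+}\ell_i$. Anchoring therefore forces every exact fit to satisfy

$$\beta_0+v_1=a,\qquad\hat v_j=v_j^*,\qquad\ell_i=0.$$

The first equation gives the source's gradient condition and determines $\beta_0$. Each $g_i$ now vanishes outside its slab.

By isolation, the remaining conditions say that $g_i=0$ at unshared points and $g_i+g_{i+1}=0$ at shared ports. By induction along the chain, these are precisely the scaled defining systems of the copies. Conversely, any solutions of those systems fit all samples.

The solution set in $\overline{\mathcal O}$ is thus the product of the trapped sets, and it lies in $\mathcal O$. It is compact and no absorbed neuron vanishes on it. Its preimage in the original parameters, with the prescribed signs, is consequently open and closed in $\mathcal F_y^m$. That preimage is the same product times $(0,\infty)^m$. Since all types used here are connected, it is one component. □

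## C PROOFS FOR RANDOM INPUTS

Regularity implies that $(x,1)/|(x,1)|$ has bounded density on the unit sphere. Hence a slab of thickness $w$ has mass $O(w)$. Likewise, two such slabs around orthogonal hyperplanes through a point of $\Omega_0$ intersect in mass $O(w^2)$.

All neurons of a closed window have the sign of $s$ when $|s|>C(1+|z|)$. A copy in $\Omega_1$ with horizontal scale $h\le1$ and vertical scale $w$ therefore admits a slab of thickness $O(w/h)$.

For each relay, source, or sink, fix a small centered cube $U$ such that all choices $p_i'\in p_i+U$ lie in its defining neighborhood. For relays and sinks, also require the cubes $p_i+U$ to have separated $z_1$ ranges. Their affine images are called *boxes*.

### C.1 Packing

We use the following theorem of Pippenger & Spencer (1989), in the maximum-degree form of Kahn (1996). For every $r$ and $\eta>0$, there is $\delta'>0$ with this property. If a hypergraph has edges of size at most $r$, degrees at most $D$, and at most $\delta'D$ edges through any pair of vertices, then its edges can be partitioned into at most $(1+\eta)D$ matchings.

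*Proof of Proposition 6.* The constants $c_1,c_2,c_3$ below do not depend on the relay. Implicit constants may.

**The hypergraph.** Split the bulk into $K$ classes of size $n'=(1-\eta)n/K+O(1)$, ignoring a remainder. Put

$$h=n^{-1/(20K(d+1))},\qquad T=\lfloor n^{1/3}\rfloor,\qquad\omega=c_1KT/n.$$

For $x\in\Omega_0$ and a slope $t\in\{1,\dots,T\}\cdot n^{-1/2}$, define

$$A_{x,t}(z,s)=\Big(hz,\ thz_1+\frac{h^2s}{n\rho(x)}\Big).$$

An edge consists of a slope $t$ and one sample $x^i\in\Omega_0$ from each class, with

$$x^i\in x^1+A_{x^1,t}(p_i-p_1+U)\qquad(2\le i\le K).$$

This is a copy with hyperplane $s=tz_1+b$ through $x^1$ and a slab of thickness $Ch/n$. Its vertices are its $K$ samples and an additional *slot* $(t,\lfloor b/\omega\rfloor)$. There are $O(n)$ slots.

Each box has mass $(1+o(1))h^{d+1}\operatorname{vol}(U)/n$. Set

$$D=T\big(n'h^{d+1}\operatorname{vol}(U)/n\big)^{K-1},$$

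which tends to infinity. The density varies by a factor $1+o(1)$ across an edge. Conditional on its position, each sample therefore has expected degree at most $(1+o(1))D$. For the first class, this is an asymptotic equality in $\Omega_0$ outside an $O(h)$-neighborhood of the boundary.

A slot has expected degree at most $C'n'\omega D/T$, with $C'$ independent of the relay. Choose $c_1$ so that this is at most $D$.

**A large matching.** Two edges sharing two samples have the same slope, since those samples determine it to within $O(h/n)$. Two potential edges at a given vertex are conditionally independent unless they share a further sample. If they do, and both occur, they have the same slope and a common point.

Given one edge, every edge of the same slope that meets it lies in a strip of mass $O(h^2/n)$. The expected number of such edges is $O(1)$. Thus every degree has conditional variance $O(D)$.

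It follows that, with high probability, there are $(1+o(1))n'\mu(\Omega_0)D$ edges. Delete three kinds of edges:

- Those at a vertex of degree greater than $(1+\eta)D$. For a degree $Y$, we have $\mathbb E[Y;\,Y>(1+\eta)D]=O(\operatorname{Var}(Y)/D)=O(1)$, so their expected number is $O(n)$.
- Those whose slab contains another bulk point. Their expected number is $O(hnD)$.
- Those whose intercept $b$ is within $\omega/\log n$ of $\omega\mathbb Z$. Their expected number is $O(nD/\log n)$.

With high probability only $o(nD)$ edges are lost. Two remaining edges with two common vertices have the same slope and a common sample. Each then lies in the other's slab, so they coincide.

The coloring theorem gives a matching with at least $(1-4\eta-o(1))n/K$ edges. It has at most $n/K$ edges and depends only on the bulk.

**Step functions have large support.** For each selected hyperplane $H$, let $z$ range over a small cube, of fixed size, centered at the horizontal position of its point $x^1$. Put $\sigma=c_2K/n$. Call $z$ *clear* if no other selected hyperplane is within vertical distance $\sigma$ of $H$ over $z$.

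Selected hyperplanes of equal slope are at least $\omega/\log n\gg\sigma$ apart. For another slope $t'$, the quantity $(t-t')z_1+b$ runs over an interval of length $\Omega(n^{-1/2})\gg\omega$. Each slot contains at most one selected hyperplane. The slope $t'$ therefore excludes at most a fraction $3\sigma/\omega$ of the cube. With $c_2=c_1/6$, at least half the cube is clear.

Over each clear $z$, take the open vertical segments of length $\sigma/2$ immediately above and below $H$. They lie in $\Omega_1$, cross no selected hyperplane, and are disjoint for different $H$. If $\ell_H\ne0$ in Eq. (5), then for almost every such $z$, the function $F$ is nonzero almost everywhere on one of the two segments. Hence

$$\mu\{F\ne0\}\ge c_3\frac Kn\,\#\{H:\ell_H\ne0\}.\tag{7}$$

**Revealing the reserve.** Reveal the reserve points one at a time, and track the coefficient space of step functions vanishing on them. Its initial dimension is at most $(d+1)(n/K+1)$.

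While the dimension exceeds $\eta n/K$, a generic element has at least $\eta n/((d+1)K)-1$ nonzero coefficients $\ell_H$. By Eq. (7), the next point lowers the dimension with conditional probability at least $c_3\eta/(2d+2)$.

Choose $K_0$ so that $c_3\eta^2/(2d+2)>2(d+1)/K_0$. Comparison with a binomial variable shows that the final dimension is at most $\eta n/K$ with high probability.

Finally, discard copies whose slabs contain a reserve point. Their expected number is $O(hn)=o(n)$, and discarding them cannot increase this dimension. □

### C.2 Linking

*Proof of Proposition 7.* Move the midpoint of $x,x'$ by distance $\kappa$ perpendicular to $x-x'$, and call the result $o$. The triangle $xox'$ has sides bounded above and below, and angles bounded away from $0$ and $\pi$. All constants below are uniform in $x,x'$.

**Two pencils.** Use orthonormal coordinates $(z,s)$ with origin $x$, the $z_1$-axis through $o$, and the $s$-axis in the plane of the triangle.

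Map the horizontal space of the first relay affinely onto $s=0$, preserving the direction of the level sets of $z_1$ and sending the projections of its ports to $x$ and $o$. The ports are extreme in $z_1$, so shrinking the other directions keeps the image within $\kappa$ of the segment $xo$. Scale its vertical coordinate by $1/n$, with the input port exactly at $x$. Now apply the shears

$$s\longmapsto s+iC_2z_1/n,\qquad0\le i\le c'n.$$

Give each resulting placement a slab $S_i$ of thickness $C_1/n$. Here $C_1$ is any sufficiently large constant, $C_2$ is then chosen large, and $c'$ small.

Every box other than that of the input port has volume of order $1/n$ and has $z_1$ bounded below by a positive constant. In the part of $\Omega_1$ where $z_1$ has such a lower bound, the slabs are disjoint.

Build a second pencil $S_j'$ in the same way, with output port exactly at $x'$ and input port near $o$. For small $c'$, every output box of the first pencil meets every input box of the second in volume $\Omega(n^{-2})$. Indeed, these boxes are transverse hyperplane pieces of fixed size near $o$, thickened by order $1/n$.

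Take a small fixed ball about the midpoint of $xo$ that misses the second pencil. Consecutive slabs $S_i$ leave *gaps* of volume of order $1/n$ in this ball. Define gaps for the second pencil symmetrically.

**Successful pairs.** Call a pair $(i,j)$ of interior indices *successful* if its two placements form a link and each of their four adjacent gaps contains at least $d+1$ reserve points. Choose $d+1$ witnesses in each of these gaps.

Success is implied by the following event. There is one reserve point in the intersection of the two port boxes, one in every nonport box outside the other slab, and $d+1$ in each gap. Apart from $x,x'$, there are no further samples in the two slabs or four gaps.

The union of these regions has mass $O(1/n)$. The multinomial formula therefore gives this event probability $\Omega(1/n)$. The number $Y$ of successful pairs satisfies $\mathbb EY\ge2c_0n$ for some $c_0>0$.

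Each index belongs to at most one successful pair. Its port box contains a unique sample, and that sample determines the index in the other pencil.

**Concentration.** Let $N(p)$ count the slabs of both pencils containing $p$. Replacing one sample $p$ by $p'$ changes $Y$ by at most $N(p)+N(p')+4$.

If $p$ belongs to $t\ge2$ slabs of one pencil, then its coordinates for that pencil satisfy $|z_1|,|s|=O((1+|p|)/t)$. Thus $\mu\{N\ge t\}=O(t^{-2})$. Since $N=O(n)$, we get $\mathbb EN^2=O(\log n)$.

The Efron–Stein inequality gives $\operatorname{Var}(Y)=O(n\log n)$. By Chebyshev's inequality, $Y\ge c_0n$ with probability $1-O(\log n/n)$.

Property 1 follows from the disjointness of boxes and gaps within each pencil. For property 2, a step function is affine on each gap, and the witnesses there are almost surely affinely independent. If it vanishes on both gaps adjacent to $H$, then the difference $\ell_H$ of these two affine functions is zero. □

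### C.3 Proof of the main theorem

*Proof of Theorem 8.* Put $\eta=\delta/8$. Fix a source of type $Z$, with width $W_s$ and size $K_s$, and set $m_0=k+W_s+400$. For a point, $W_s=10$.

We use three kinds of links, all of point type. Each begins with a basic relay of width $10$. Its second member is a basic relay of width $10$ or $11$, or a sink of width $10$. Let $c_0$ work in Proposition 7 for all three.

We also use one *large* relay, of width $W$ and size $K$, with $K$ chosen below. For $m\le(1-\delta)n/(d+1)$ it is basic, so $W\ge K/(d+1)$. For larger $m$ it is dense, with $W\ge(1-\eta)K$ and $M/2-2>q$. The events below do not otherwise depend on $m$, and we impose them for both choices.

**Step 1: usable ports.** Call an ordered pair of samples in $\Omega_0$ at distance at least $\kappa$ *bad* if Proposition 7 fails for one of the three kinds. The expected number of bad pairs is $O(n\log n)$. Call a sample *exceptional* if it belongs to more than $n^{2/3}$ bad pairs. With high probability, at most $n^{1/2}$ samples are exceptional.

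The three balls chosen in Section 4.1 each contain order $n$ reserve points with high probability. Hence, for any two points, order $n$ reserve points in $\Omega_0$ lie at distance at least $\kappa$ from both.

**Step 2: a source.** Fix a level hyperplane of $a$ that meets the interior of $\Omega_0$ and is not a teacher hyperplane. In a small fixed neighborhood of it, take order $1/w$ aligned placements of the source with disjoint boxes in $\Omega_0$. Use fixed horizontal scale and vertical scale $w=n^{-1-1/(4K_s)}$.

A placement has a bulk point in every box with probability of order $(nw)^{K_s}=n^{-1/4}$. For two placements, the joint probability is $1+o(1)$ times the product. The probability of having these points and an extra sample in the slab is smaller by a factor $O(nw)=o(1)$.

Chebyshev's and Markov's inequalities give at least $n^{2/3}$ disjoint isolated source copies with high probability. Choose one whose output port is not exceptional.

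Its hyperplane and the teacher hyperplanes are anchored by the reserve with high probability. Indeed, if the neighborhood above is small, each of these hyperplanes is the only one separating some fixed pair of balls in $\Omega_0$. Each ball contains $d+1$ affinely independent reserve points.

**Step 3: the large relays.** Take the packing of Proposition 6. Discard copies that meet the source or have an exceptional port. Adjoining the source and teacher hyperplanes raises the dimension of the space vanishing on the reserve by $O(1)$.

By Step 2, every nonzero element of this space has a nonzero coefficient at some packed hyperplane. Deleting that copy lowers the dimension. After at most $\eta n/K+O(1)$ deletions, the reserve anchors the whole family, and at least $(1-7\eta)n/K$ large copies remain. Their total width is at least $m$. No reserve point lies in any of their slabs or in the source slab.

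**Step 4: adding a link.** Suppose the current hyperplanes are anchored by a set $A$ of reserve points outside all current slabs. Taking a row basis, we may assume that $|A|$ equals the dimension of their coefficient space $\mathcal W$. Let $B$ be the set of reserve points used by current copies, and assume

$$5|A|+4|B|<c_0n.\tag{8}$$

Let $x,x'\in\Omega_0\setminus A$ be samples at distance at least $\kappa$ that do not form a bad pair. From their family of links, discard those having a witness, or a point other than $x,x'$, in $A\cup B$. More than $|A|$ links survive.

Let $A'$ consist of $A$ and the witnesses of the survivors. It avoids all current and surviving slabs. For each survivor, restrict the functions $\mathbf 1_{H^+}\ell+\mathbf 1_{H'^+}\ell'$ on its two hyperplanes to $A'$.

By Proposition 7(2), these restrictions are injective, and their images form a direct sum over the survivors. At most $\dim\mathcal W=|A|$ of the images can meet $\mathcal W|_{A'}$ nontrivially. Choose any other link. Then $A'$ anchors the enlarged family.

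**Step 5: reaching width $m$.** Fix a small $c_4>0$. Let $j\ge0$ be least such that

$$m':=m-k'-W_s-j(W+40)\le c_4n.$$

Step 3 provides at least $j$ large copies. Keep exactly $j$ of them. If $j=0$, then $m'=m-k'-W_s\ge400$. Otherwise $m'>c_4n-W-40$. For large $n$, in both cases $m'\ge400$ and $m'\ge c_5m$ for a constant $c_5>0$.

Join the source and the large copies in order. Between an output port and the next input port, use two links of width $20$ through an intermediate reserve point. Choose this point in $\Omega_0$, outside $A\cup B$, at distance at least $\kappa$ from both ports, and in no bad pair with either. Add the links by Step 4.

Every integer at least $380$ is a sum of $20$s and $21$s. We can therefore append a tail of links of total width $m'-20$, followed by a link ending in a sink. Choose each new endpoint in the same way, also avoiding exceptional points.

There are at most $5n/K+c_4n+1$ copies in total. Thus $|A|+|B|\le C(n/K+c_4n+1)$ throughout, where $C$ depends only on $d$ and $k$. Choose $c_4$ small and $K\ge K_0$ large. Then Eq. (8) always holds, and Step 1 leaves at least $c_6n$ choices for every new endpoint, with $c_6>0$ fixed.

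We have built a chain of total width $m-k'$. Proposition 5 gives a component of type $Z\times\Pi$, where $\Pi$ is the product of the types of the large copies.

**Step 6: counting inequivalent components.** Fix the chain before its tail, and fix the kinds of the $L\ge m'/21$ tail links. There are at least $(c_6n)^{L-1}\ge n^{cm}$ sequences of their first $L-1$ endpoints, for a constant $c>0$. Complete each sequence to one chain. We claim that different sequences give inequivalent components.

Every point of a copy lies within $C_0/n$ of the zero hyperplane of each of its neurons. Here $C_0$ depends only on the link placements, since the source and large copies have vertical scale $o(1/n)$. Take $C_1$ in Appendix C.2 large enough that each link slab contains the $C_0/n$-neighborhoods of all its neurons' zero hyperplanes.

Suppose two chains give equivalent components, and choose a network common to them up to permutation. The teacher neurons agree, so the multisets of remaining absorbed neurons agree.

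Let $P$ be the point set of a tail copy in the first chain. One of its neurons belongs to a copy in the second chain, with point set $P'$. All of $P'$ lies in the slab of $P$, so isolation gives $P'\subseteq P$. Distinct copies of one chain share at most one point. Hence $P'$ cannot belong to the common initial part and is a tail copy.

By symmetry, $P'$ contains the point set of a tail copy of the first chain, which can only be $P$. Thus $P'=P$. The two tails have the same point sets, and their common starting port determines their order. Their shared ports, and hence their endpoint sequences, agree. □

*Proof of Corollary 9.* Embed $\mathcal K$ in $\mathbb R^N$ with $N\ge2\dim\mathcal K+q+3$. Let $Z$ be the boundary of a smooth regular neighborhood $\mathcal N$. Then $\mathcal N$ deformation retracts onto $\mathcal K$, and $\mathcal N\setminus\mathcal K$ deformation retracts onto $Z$.

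By general position, spheres of dimension at most $q$ and their homotopies can be moved off $\mathcal K$. Thus $Z$ is connected, and $Z\to\mathcal K$ induces isomorphisms through degree $q$. Apply Theorem 8, whose sphere factors have no homotopy in these degrees. Every finitely presented group is the fundamental group of a finite connected complex. □

*Proof of Corollary 10.* For each $\delta\in(0,1)$, Theorem 8 gives a disconnected fiber at width $\lfloor(1-\delta)n\rfloor$ with high probability. Proposition 1 gives $m_{\rm conn}\le n$. □
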